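# On Optimal Operation of Lossless Storage under Stochastic Prices: A Layer-by-Layer Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kefayati and Baldick described the optimal value function and trading policy of a lossless storage asset over a finite horizon. In their setting, prices are Markovian with finite means, and the capacity is an integer multiple of a symmetric rate limit. We give a short, self-contained proof of their theorem. The stored energy is cut into layers, and one term-by-term inequality yields the value function, its recursions and the optimal policy together.

One clause of the original statement, which replaces price-dependent thresholds by fixed points, is false under the original assumptions. We give a counterexample and the exact condition for this replacement. We also verify that condition for 1-Lipschitz price dynamics with discount factors at most one.

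## I. Introduction

The owner of a storage asset earns money by buying energy and selling it later. When prices are random and the rate of trading is limited, each decision turns on the future worth of one more unit of stored energy. Kefayati and Baldick [1, Theorem 1] determined this worth for a lossless asset whose capacity is a multiple of its rate limit. The value function is concave and piecewise linear in the state of charge, its slopes obey an explicit recursion, and a four-branch threshold policy is optimal.

Their proof takes concavity from a separate argument, which is omitted. It expands the Bellman objective near the current state, optimizes on each of four price events, and reassembles four conditional value functions.

Related results have been reached by several routes. In [2], Secomandi obtained price-dependent target inventory levels for a capacitated store under Markovian prices. For independent prices, Faghih *et al.* [3] gave the four-branch policy with explicit recursions, and Xu *et al.* [4] derived a marginal value recursion, allowing losses, by dual decomposition. Anunrojwong *et al.* [5, Lemma E.1] use induction on discrete concavity for integer inventory and a fixed price sequence. The shortest earlier route we know treats the Bellman step as an infimal convolution, which merges sorted lists of slopes; see Tseng and Luo [6] and, for storage on scenario trees, Girard [7]. On that route one first establishes the merging rule, in [7] by convex conjugacy, then restricts the result to feasible states and recovers an optimizer separately.

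The proof in this paper rests on one observation. If the store is cut into layers one rate limit thick, then the next content of each layer lies between the present contents of its two neighbors. The Bellman objective is linear in these contents, so it can be bounded term by term, and one trade attains all the bounds. The resulting three-line calculation, (15) below, covers every state and price at once. It needs no prior concavity, duality, merging rule or conditioning on price events.

Several ingredients are borrowed. The layer functions, and the comparison of each slope with the price, already appear in [1]. Moving toward a target level is the policy form of [2]. Treating inventory unit by unit is a known technique, developed by Muharremoglu and Tsitsiklis [8] and, with capacities, by Janakiraman and Muckstadt [9]. Recursions that average a clipped random variable go back at least to Derman *et al.* [10]. Our contribution is the argument through neighboring layers, together with the correction concerning fixed points.

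Section II sets up the model. Section III states the results and compares them with the statement in [1], and Section IV concludes. The two appendices contain the proofs.

## II. System Model

We use the lossless model of [1]. At stages $t=0,\dots,T-1$, a price-taking operator observes the price

$$
\pi_t=\lambda_t(\theta_t)+\epsilon_t,\qquad \theta_{t+1}=\pi_t, \tag{1}
$$

where $\theta_0$ is given and the innovations $\epsilon_t$ are independent. The maps $\lambda_t$ are monotone in [1]; here they need only be Borel measurable. As in [1], expectations are assumed to exist. Precisely, from every starting stage $t$ and value $\theta_t=\theta$, the prices $\pi_t,\dots,\pi_{T-1}$ are integrable.

After seeing $\pi_t$, the operator sells an amount $u_t$, a negative amount being a purchase. The rate limit is $\bar u>0$ in both directions, and the capacity is $n\bar u$ for an integer $n\ge1$. We normalize $\bar u=1$. The general case follows by evaluating values and trades at $x/\bar u$ and multiplying them by $\bar u$. The state of charge then obeys

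$$
x_{t+1}=x_t-u_t,\qquad |u_t|\le1,\qquad x_t,\,x_{t+1}\in[0,n]. \tag{2}
$$

A policy chooses each $u_t$, subject to (2), as a measurable function of the prices seen so far. Given discount factors $\alpha_t\ge0$ and a terminal price $m_T$, the optimal value is

$$
J_t^*(x,\theta)=\sup\ \mathbb E\Big[\sum_{s=t}^{T-1}\beta_{t,s}\pi_su_s+\beta_{t,T}\,m_Tx_T\Big],
\qquad \beta_{t,s}=\prod_{t\le r<s}\alpha_r, \tag{3}
$$

where the supremum is over policies started from $x_t=x$ and $\theta_t=\theta$.

## III. Optimal Operation of Storage Assets

Write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. For an integer $j$ and real $x$, let

$$
f_j(x)=(x-j)^+\wedge1. \tag{4}
$$

This is the content of the layer $[j,j+1]$ when the store is filled to level $x$. All sums over $j$ run from $0$ to $n-1$.

We define coefficients backward in time, starting from $m_T^j=m_T$ and $c_T=0$. For $0\le j<n$, put

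$$
a_t^j(p)=\alpha_t\,m_{t+1}^j(p), \tag{5}
$$

and set $a_t^j=+\infty$ for $j<0$ and $a_t^j=-\infty$ for $j\ge n$. With $\pi=\lambda_t(\theta)+\epsilon_t$, let

$$
m_t^j(\theta)=\mathbb E\big[a_t^{j+1}(\pi)\vee\big(\pi\wedge a_t^{j-1}(\pi)\big)\big],\qquad 0\le j<n, \tag{6}
$$

$$
c_t(\theta)=\mathbb E\big[\alpha_tc_{t+1}(\pi)+\big(a_t^0(\pi)-\pi\big)^+\big]. \tag{7}
$$

**Theorem 1.** *Under the assumptions of Section II, the following hold.*

*(a) For every $t$, we have $m_t^0(\theta)\ge\dots\ge m_t^{n-1}(\theta)$ and*

$$
J_t^*(x,\theta)=c_t(\theta)+\sum_j m_t^j(\theta)f_j(x). \tag{8}
$$

*In particular, $J_t^*(\cdot,\theta)$ is continuous and concave on $[0,n]$, and linear between consecutive integers.*

*(b) With $i=\lfloor x\rfloor$ and $p$ the current price, an optimal policy is*

$$
u_t^*(x,p)=
\begin{cases}
-1, & p\le a_t^{i+1}(p),\\
x-i-1, & a_t^{i+1}(p)<p\le a_t^{i}(p),\\
x-i, & a_t^{i}(p)<p\le a_t^{i-1}(p),\\
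1, & a_t^{i-1}(p)<p.
\end{cases} \tag{9}
$$

Appendix I gives the proof.

Our $a_t^j$ is the function $\tilde m_{t+1}^j$ of [1], and the integrand of (6) is the three-case expression [1, (14)]. We have corrected three indexing slips:

- The infinite boundary slopes belong at $j=-1$ and $j=n$. The extra layer $j=n$ in [1, (12)] is always empty.
- The recursion [1, (17)] contains a free index $i$. Since $c_t(\theta)=J_t^*(0,\theta)$, the right choice is $i=0$.
- The thresholds at stage $t$ come from the slopes at stage $t+1$, as they do in [1, (33)–(36)].

There is also one difference of substance. The proof in [1] arrives at (9), but then replaces each function $a_t^j$ by a constant, namely an extended solution of $\mu=a_t^j(\mu)$. Monotonicity of $\lambda_t$ does not justify this step.

**Example.** Let $n=1$, $T=2$, $\alpha_0=\alpha_1=1$, $m_T=0$ and $x_0=0$. Let $\pi_0$ be $2$ or $4$ with equal probability, and let $\pi_1=2\pi_0-3$. The price path is then $(2,1)$ or $(4,5)$. The optimal policy buys only at price $4$ and earns $1/2$ in expectation. Here $a_0^0(p)=2p-3$, whose unique fixed point is $3$. The fixed-point rule therefore buys only at price $2$ and earns $-1/2$. No other constant threshold is optimal either: a rule that buys at $4$ also buys at $2$, so every such rule earns at most $0$.

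Thus the fixed-point clause cannot be proved as printed. The next theorem says exactly when constant thresholds are valid. Call a feasible trade $u$ *optimal at* $(t,x,p)$ if it maximizes $pu+\alpha_tJ_{t+1}^*(x-u,p)$.

**Theorem 2.** *Under the assumptions of Section II, the following hold.*

*(a) Fix a stage $t$, a price $p$ and extended real numbers $\mu^0\ge\dots\ge\mu^{n-1}$. Replace $a_t^j(p)$ by $\mu^j$ in (9) for $0\le j<n$. The resulting trade is optimal at $(t,x,p)$ for all $x\in[0,n]$ if and only if, for each such $j$,*

$$
p\le\mu^j\ \Rightarrow\ p\le a_t^j(p),
\qquad
p>\mu^j\ \Rightarrow\ p\ge a_t^j(p). \tag{10}
$$

*(b) Suppose that every $\lambda_t$ is 1-Lipschitz and every $\alpha_t\le1$. With $\sup\emptyset=-\infty$, put*

$$
\mu_t^j=\sup\{p\in\mathbb R: p\le a_t^j(p)\}. \tag{11}
$$

*Then each $\mu_t^j$ is infinite or a fixed point of $a_t^j$, and replacing $a_t^j(p)$ by $\mu_t^j$ leaves the optimal policy (9) unchanged.*

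Appendix II gives the proof.

The Lipschitz hypothesis covers random walks and mean-reverting first-order autoregressions. For independent prices, that is $\lambda_t=0$, the $a_t^j$ are already constants, so the fixed-point step is unnecessary.

## IV. Conclusion and Future Directions

For the lossless model of [1], the rate limit confines each layer of stored energy between its two neighbors. Summing these bounds gives the value function, and the equality case gives the policy. Concavity comes out as a consequence. Constant price thresholds require the additional condition (10).

The argument uses equally thick layers that match the rate limit. We have not treated losses or incommensurable limits, and it would be useful to find an equally short argument for them.

## Appendix I – Proof of Theorem 1

We first solve a single stage and then chain the stages together.

**One stage.** Fix $x\in[0,n]$, a price $p$ and real numbers $a^0\ge\dots\ge a^{n-1}$, with $a^{-1}=+\infty$ and $a^n=-\infty$. We claim that every feasible next state, meaning every $y\in[0,n]$ with $|y-x|\le1$, satisfies

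$$
p(x-y)+\sum_j a^jf_j(y)\ \le\ (a^0-p)^++\sum_j\big[a^{j+1}\vee(p\wedge a^{j-1})\big]f_j(x). \tag{12}
$$

We also claim that, if $k\in\{0,\dots,n\}$ satisfies $a^k\le p\le a^{k-1}$, then equality holds at

$$
y^*=(x-1)\vee\big(k\wedge(x+1)\big). \tag{13}
$$

This point is feasible, since it lies between $x$ and $k$ and within distance $1$ of $x$.

Each $f_j$ is nondecreasing and $f_j(x\pm1)=f_{j\mp1}(x)$. Applying $f_j$ to $x-1\le y\le x+1$ therefore gives

$$
f_{j+1}(x)\le f_j(y)\le f_{j-1}(x). \tag{14}
$$

For $z\in[0,n]$ we have $\sum_jf_j(z)=z$, $f_{-1}(z)=1$ and $f_n(z)=0$. Hence the left side of (12) equals

$$
\begin{aligned}
&px+\sum_j(a^j-p)f_j(y)\\
&\quad\le px+\sum_j\big[(a^j-p)^+f_{j-1}(x)-(p-a^j)^+f_{j+1}(x)\big]\\
&\quad=(a^0-p)^++\sum_j\big[p+(a^{j+1}-p)^+-(p-a^{j-1})^+\big]f_j(x),
\end{aligned} \tag{15}
$$

where we used (14) and then collected the coefficient of each $f_j(x)$. The last bracket is $p$ clipped to the interval $[a^{j+1},a^{j-1}]$. This proves (12).

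For equality, apply the nondecreasing function $f_j$ to (13):

$$
f_j(y^*)=f_{j+1}(x)\vee\big(f_j(k)\wedge f_{j-1}(x)\big).
$$

If $j<k$, then $a^j\ge p$ and $f_j(k)=1$, so $f_j(y^*)=f_{j-1}(x)$. If $j\ge k$, then $a^j\le p$ and $f_j(k)=0$, so $f_j(y^*)=f_{j+1}(x)$. Every term of (15) thus attains its bound.

**All stages.** Let $V_t(x,\theta)$ denote the right side of (8), so that $V_T(x,\theta)=m_Tx$. By backward induction in (5)–(7), its coefficients are measurable and bounded in absolute value by a constant times $1+\sum_{s=t}^{T-1}\mathbb E[\,|\pi_s|\mid\theta_t=\theta]$. All expectations below are therefore finite. The ordering $m_t^0\ge\dots\ge m_t^{n-1}$ also follows by backward induction, because $a\vee(p\wedge b)$ is nondecreasing in $a$ and $b$.

Take any policy. Apply (12) with $x=x_t$, $y=x_{t+1}$, $p=\pi_t$ and $a^j=a_t^j(\pi_t)$. Add $\alpha_tc_{t+1}(\pi_t)$ to both sides and take expectations. Since $\epsilon_t$ is independent of $(x_t,\theta_t)$, definitions (5)–(7) give

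$$
\mathbb E[\pi_tu_t]+\alpha_t\,\mathbb E[V_{t+1}(x_{t+1},\theta_{t+1})]\ \le\ \mathbb E[V_t(x_t,\theta_t)]. \tag{16}
$$

Policy (9) is the trade $x-y^*$ for the unique $k$ with $a^k<p\le a^{k-1}$. Indeed, its four rows correspond to $k\ge i+2$, $k=i+1$, $k=i$ and $k\le i-1$. This policy is therefore feasible and makes (16) an equality.

Chaining (16) over stages $t,\dots,T-1$ shows that every policy started at $(x,\theta)$ has expected discounted profit at most $V_t(x,\theta)$, and that (9) attains this amount. Hence $J_t^*=V_t$ and (9) is optimal. Finally, (8) is continuous with slope $m_t^j(\theta)$ on $[j,j+1]$, and these slopes are nonincreasing in $j$, so it is concave. ∎

## Appendix II – Proof of Theorem 2

(a) Write $a^j=a_t^j(p)$. By (8), a trade is optimal exactly when its next state maximizes the left side of (12). Let $k$ be the number of indices $0\le j<n$ with $p\le\mu^j$. The modified rule moves to the point (13) for this $k$, and condition (10) is equivalent to $a^k\le p\le a^{k-1}$. Sufficiency is thus the equality case of (12).

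For necessity, take $x=k$, where the rule does not trade. Buying one unit, if $k<n$, would change the objective by $a^k-p$. Selling one unit, if $k>0$, would change it by $p-a^{k-1}$. Optimality makes these changes nonpositive, so $a^k\le p\le a^{k-1}$.

(b) The 1-Lipschitz property is preserved by maxima, minima, composition, averaging, addition of constants and multiplication by $\alpha_t\in[0,1]$. By backward induction in (5) and (6), each $a_t^j$ with $0\le j<n$ is 1-Lipschitz. The function $p-a_t^j(p)$ is then continuous and nondecreasing. Consequently $p\le a_t^j(p)$ holds exactly when $p\le\mu_t^j$, and a finite $\mu_t^j$ is a zero of this function. No comparison in (9) is altered by the replacement. ∎
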